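# On the Distance Theorem in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zolezzi's distance theorem for convex quadratic forms is extended to nonsmooth and constrained convex problems. Perturbations must preserve convexity and are measured by the Lipschitz constant of their gradient. On a Banach space with a $C^{1,1}$ bump function, let $f$ be proper, convex, lower semicontinuous and locally Lipschitz on its domain. Then its distance to ill-conditioning is exactly the reciprocal of the supremum of the condition numbers of its linear perturbations. Among the spaces carrying a continuous strongly convex function, this formula holds for all continuous convex functions precisely in those isomorphic to a Hilbert space. It holds for all proper lower semicontinuous convex functions precisely in finite dimension. With a weaker notion of ill-conditioning it holds for all such functions on every Banach space.

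*Keywords:* Distance theorem, condition number, strong convexity, bump functions, Hilbert spaces

*2020 Mathematics Subject Classification:* 49K40, 90C31, 46C15

## 1. Introduction

By the Eckart-Young theorem [9], an invertible matrix $A$ lies at distance $1/\|A^{-1}\|$ from the singular matrices. Zolezzi [16, Theorem 3.3] proved an optimization counterpart. If a convex quadratic form on a Banach space is well-conditioned under linear perturbations, then its distance to the ill-conditioned *convex* quadratic forms is the reciprocal of its condition number. For linear constraints in Hilbert spaces he obtained a lower bound [16, Theorem 4.4].

Later work took two directions. Lower and upper estimates of the distance to ill-conditioning were found for more general optimization problems, see [17], [18]. Exact formulas were found for the radii of metric regularity and related properties of set-valued maps, see [7], [8], [12] and, in infinite dimension, [10], [11]. In those formulas the perturbations need not be gradients. Symmetric perturbations are treated in [4, Section 7.2] for smooth finite-dimensional problems, and by Dontchev, Eberhard and Rockafellar [6], who compute the distance to the loss of local monotonicity in Hilbert spaces.

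These radius theorems do not require the perturbed problem to be convex. That requirement makes the upper bound delicate, because a solution must be made to degenerate without creating negative curvature anywhere in the space.

Here we keep convexity, as well as the notion of ill-conditioning of [16], and we drop the assumption that the objective is quadratic or even differentiable. The formula under study is

$$\operatorname{dist}(f,IC)=1/\operatorname{Cond}(f). \tag{1}$$

The set $IC$ consists of the ill-conditioned convex functions, and $\operatorname{Cond}(f)$ is the supremum of the condition numbers of the linear perturbations of $f$. For a quadratic form, $\operatorname{Cond}(f)$ is the condition number of [16]. Definitions are collected in Section 2.

Section 3 proves a version of (1), with $IC$ enlarged, for every proper lower semicontinuous convex function on every Banach space. It contains the theorem of [16].

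Section 4 proves (1) itself, and a localization of it, when the space has a $C^{1,1}$ bump function and $f$ is locally Lipschitz on its domain. This covers the minimization of any continuous convex function over any nonempty closed convex subset of a Hilbert space. If $f$ is well-conditioned and of class $C^2$ near its minimizer, we also obtain an exact formula with the minimizer held fixed and with the pointwise condition number of [16].

Section 5 shows that neither assumption of Section 4 can be omitted, even at the price of a multiplicative constant. In particular (1) fails for continuous convex functions on $L^q(0,1)$, $1<q<2$. More precisely, among the spaces carrying a continuous strongly convex function, its validity for all continuous convex functions characterizes Hilbert spaces up to isomorphism.

## 2. Basic Notions and Notations

Let $E\ne\{0\}$ be a real Banach space with dual $E^*$. We write $\Gamma(E)$ for the set of proper lower semicontinuous convex functions $f:E\to(-\infty,+\infty]$, $f^*$ for the conjugate of $f$, and $\iota_K$ for the indicator function of a set $K$. The space $C^{1,1}(E)$ consists of the differentiable functions $h:E\to\mathbb R$ such that $Dh$ is Lipschitz on $E$. The Lipschitz constant of $Dh$ is denoted by $L(h)$. We agree that $1/0=+\infty$, $1/\infty=0$ and $\inf\emptyset=+\infty$.

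For $f\in\Gamma(E)$ and $p\in E^*$ let $f_p=f-\langle p,\cdot\rangle$. As in [16], consider the property

$$\text{each } f_p,\ p\in E^*, \text{ has exactly one global minimizer } m(p). \tag{2}$$

When (2) holds put

$$\operatorname{cond}(f)=\limsup_{p\to0}\|m(p)-m(0)\|/\|p\|, \tag{3}$$

and otherwise put $\operatorname{cond}(f)=+\infty$. We call $f$ *well-conditioned* if $\operatorname{cond}(f)<+\infty$. The remaining elements of $\Gamma(E)$ form the set $IC$.

For $f,g\in\Gamma(E)$ define

$$\operatorname{dist}(f,g)=\inf\{L(h):h\in C^{1,1}(E),\ g=f-h\}. \tag{4}$$

For quadratic forms with symmetric operators $A,B$ this is $\|A-B\|$, the distance of [16]. Pseudodistances of this kind are used in [17], [18].

Since $\operatorname{dist}(f,f_p)=0$, the number $\operatorname{dist}(f,IC)$ is unchanged by linear perturbations. A formula for it must therefore involve a condition number with the same invariance. We use

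$$\operatorname{Cond}(f)=\sup\{\operatorname{cond}(f_p):p\in E^*\}, \tag{5}$$

and we put $IC^+=\{g\in\Gamma(E):\operatorname{Cond}(g)=+\infty\}$. Thus $IC\subset IC^+$.

Now let $f\in\Gamma(E)+C^{1,1}(E)$. Such a function is continuous on each closed segment contained in its domain. When $x\pm v\in\operatorname{dom}f$, write

$$\Delta f(x,v)=f(x+v)+f(x-v)-2f(x).$$

A pair $(x,u)$ is *admissible* if $\|u\|=1$ and $x\pm\tau u\in\operatorname{dom}f$ for small $\tau>0$. For such pairs, and for open $\Omega\subset E$, put

$$f''(x,u)=\limsup_{\tau\downarrow0}\frac{\Delta f(x,\tau u)}{\tau^2},\qquad \mu(f,\Omega)=\inf\{f''(x,u):(x,u)\text{ admissible},\ x\in\Omega\}. \tag{6}$$

We write $\mu(f)=\mu(f,E)$ and call $f$ *strongly convex* if $\mu(f)>0$.

We shall use Schwarz's classical criterion: a continuous function $\varphi$ on a compact interval is convex if $\limsup_{\tau\downarrow0}\Delta\varphi(t,\tau)/\tau^2\ge0$ at all interior points. Indeed, otherwise $\varphi(t)+\varepsilon t^2$ minus a suitable affine function would have an interior maximum for some $\varepsilon>0$, and the upper limit would be at most $-2\varepsilon$ there.

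**Lemma 2.1.** *Let $f\in\Gamma(E)+C^{1,1}(E)$, let $\Omega$ be open and let $a\in\mathbb R$. Then (7), (8) and (9) are equivalent:*

$$\mu(f,\Omega)\ge a; \tag{7}$$

$$t\mapsto f(x+tv)-\tfrac a2t^2\|v\|^2\text{ is convex on }[0,1]\text{ whenever }[x,x+v]\subset\Omega\cap\operatorname{dom}f; \tag{8}$$

$$\Delta f(x,v)\ge a\|v\|^2\text{ whenever }[x-v,x+v]\subset\Omega\cap\operatorname{dom}f. \tag{9}$$

*In particular, $f\in\Gamma(E)$ if and only if $\mu(f)\ge0$.*

**Proof.** Schwarz's criterion shows that (7) implies (8). The midpoint inequality in (8) gives (9), and (9) gives (7) by definition. □

Since $|\Delta h(x,v)|\le L(h)\|v\|^2$, any $f,g\in\Gamma(E)$ at finite distance satisfy

$$\mu(g,\Omega)\ge\mu(f,\Omega)-\operatorname{dist}(f,g). \tag{10}$$

Suppose that $f\in\Gamma(E)$, that $\Omega$ is open and convex, and that $\mu(f,\Omega)\ge a>0$. If $x\in\Omega$ minimizes $f$, the function in (8) has nonnegative right derivative at $0$. Hence

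$$f(y)\ge f(x)+\tfrac a2\|y-x\|^2,\qquad y\in\Omega. \tag{11}$$

Adding the inequalities (11) for $f_p$ and $f_q$ gives

$$a\|x-y\|\le\|p-q\|\quad\text{if }x,y\in\Omega\text{ minimize }f_p,f_q\text{ respectively.} \tag{12}$$

## 3. A Distance Theorem in Arbitrary Banach Spaces

The next two statements are forms of known results: the duality between strong convexity and smoothness [15, Section 3.5], and the link between quadratic growth and stability of minimizers [1]. We include proofs because the exact constants matter.

**Lemma 3.1.** *Let $f\in\Gamma(E)$, $\operatorname{cond}(f)<k<+\infty$ and $\bar x=m(0)$. For all sufficiently small $q\in E^*$ and $v\in E$,*

$$f^*(q)\le f^*(0)+\langle q,\bar x\rangle+\tfrac k2\|q\|^2, \tag{13}$$

$$f(\bar x+v)\ge f(\bar x)+\tfrac1{2k}\|v\|^2. \tag{14}$$

**Proof.** By (2), $f^*$ is finite everywhere and $m(q)\in\partial f^*(q)$. Therefore

$$f^*(q)-f^*(0)=\int_0^1\langle q,m(tq)\rangle\,dt.$$

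For small $q$ we have $\|m(tq)-\bar x\|\le kt\|q\|$, and (13) follows. By Fenchel's inequality and (13),

$$f(\bar x+v)\ge f(\bar x)+\langle q,v\rangle-\tfrac k2\|q\|^2.$$

Choosing $q$ with $\|q\|=\|v\|/k$ and $\langle q,v\rangle=\|v\|^2/k$ gives (14). □

**Proposition 3.2.** *For every $f\in\Gamma(E)$ we have $\operatorname{Cond}(f)=1/\mu(f)$.*

**Proof.** Let $\mu(f)\ge a>0$. Fix $p\in E^*$, $x_0\in\operatorname{dom}f$ and a continuous affine minorant $l$ of $f_p$. By (9),

$$f_p(x)\ge2l\big(\tfrac{x+x_0}2\big)-f_p(x_0)+\tfrac a4\|x-x_0\|^2,$$

so $f_p$ is bounded below. Again by (9),

$$\tfrac a4\|x-y\|^2\le f_p(x)+f_p(y)-2\inf f_p.$$

Thus minimizing sequences are Cauchy, and (2) holds. By (12), $\operatorname{Cond}(f)\le1/a$.

Conversely, let $\operatorname{Cond}(f)<k<+\infty$. Applying (13) to $f_p$ we get

$$\Delta f^*(p,q)\le k\|q\|^2 \tag{15}$$

for each $p$ and all $q$ in a neighborhood of $0$ depending on $p$. Schwarz's criterion, applied to $t\mapsto\frac k2t^2\|q\|^2-f^*(p+tq)$, extends (15) to all $p,q$. Hence

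$$\begin{aligned}f(x+v)+f(x-v)&\ge\langle p+q,x+v\rangle+\langle p-q,x-v\rangle-f^*(p+q)-f^*(p-q)\\&\ge2\big(\langle p,x\rangle-f^*(p)\big)+2\langle q,v\rangle-k\|q\|^2.\end{aligned}$$

The supremum of the last expression over $p,q$ is $2f(x)+\|v\|^2/k$. So $\mu(f)\ge1/k$. □

We can now extend the rank-one argument of [16] to arbitrary convex functions. Rank-one symmetric perturbations appear also in [6].

**Theorem 3.3.** *For every Banach space $E$ and every $f\in\Gamma(E)$,*

$$\operatorname{dist}(f,IC^+)=1/\operatorname{Cond}(f).$$

*If $0<\operatorname{Cond}(f)<+\infty$, then for each $\varepsilon>0$ the set $IC^+$ contains a function $f-\frac c2\langle u^*,\cdot\rangle^2$ with $\|u^*\|=1$ and $0\le c<1/\operatorname{Cond}(f)+\varepsilon$.*

**Proof.** By (10) and Proposition 3.2, $\operatorname{dist}(f,IC^+)\ge\mu(f)$. This settles the case $\mu(f)=+\infty$. If $\mu(f)=0$, then $f\in IC^+$.

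In the remaining case, Lemma 2.1 provides $x$ and $v\neq0$ with $\Delta f(x,v)<(\mu(f)+\varepsilon)\|v\|^2$. Take $u^*\in E^*$ with $\|u^*\|=1$ and $\langle u^*,v\rangle=\|v\|$, and put

$$c=\inf\Big\{\frac{\Delta f(y,w)}{\langle u^*,w\rangle^2}:\ y\pm w\in\operatorname{dom}f,\ \langle u^*,w\rangle\ne0\Big\},\qquad g=f-\tfrac c2\langle u^*,\cdot\rangle^2.$$

Then $0\le c<\mu(f)+\varepsilon$ and $\operatorname{dist}(f,g)\le c$. Moreover

$$\Delta g(y,w)=\Delta f(y,w)-c\langle u^*,w\rangle^2\ge0,$$

so $g\in\Gamma(E)$. The quotients $\Delta g(y,w)/\langle u^*,w\rangle^2$ have infimum $0$ and dominate $\Delta g(y,w)/\|w\|^2$. Hence $\mu(g)=0$, that is, $g\in IC^+$. □

As $IC\subset IC^+$, one half of (1) always holds:

$$\operatorname{dist}(f,IC)\ge1/\operatorname{Cond}(f). \tag{16}$$

**Remark 3.4.** Let $K$ be a closed subspace of $E$, let $A:E\to E^*$ be bounded, symmetric and nonnegative on $K$, and let $f(x)=\frac12\langle Ax,x\rangle+\iota_K(x)$. Under (2) the map $m$ is linear, so $\operatorname{Cond}(f)=\operatorname{cond}(f)$. The perturbed functions in Theorem 3.3 have the same form as $f$. Consequently $1/\operatorname{cond}(f)$ is the infimum of $\|A-B\|$ over the symmetric $B$ which are nonnegative on $K$ and ill-conditioned on $K$. For $K=E$ this is [16, Theorem 3.3].

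The lower bound of [16, Theorem 4.4] concerns operators $B$ which are nonnegative on all of $E$, and it can be strict. In the Euclidean plane take $K=\mathbb Re_1$ and $A=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, so that $\operatorname{cond}(f)=1$. A nonnegative $B$ which is ill-conditioned on $K$ has $Be_1=0$. Hence $\|A-B\|\ge\|Ae_1\|=\sqrt2$.

## 4. The Distance Theorem for Convex Programs

A function in $IC^+$ may have all its linear perturbations well-conditioned, as $|x|^{3/2}$ on $\mathbb R$ shows. To reach $IC$ we shall concentrate the loss of curvature at one point.

A minimizer $\bar x$ of $g\in\Gamma(E)$ is *degenerate* if

$$\liminf_{x\to\bar x,\ x\ne\bar x}\frac{g(x)-g(\bar x)}{\|x-\bar x\|^2}=0.$$

For $\Omega\subset E$, let $IC(\Omega)$ be the set of $g\in\Gamma(E)$ having a degenerate minimizer in $\Omega$. By (14), $IC(\Omega)\subset IC$.

Our assumption on $f\in\Gamma(E)$ and $\Omega$ will be

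$$\Omega\text{ is open},\quad\Omega\cap\operatorname{dom}f\ne\emptyset,\quad f|_{\Omega\cap\operatorname{dom}f}\text{ is locally Lipschitz}. \tag{17}$$

It holds with $\Omega=E$ when $f=f_0+\iota_K$, with $f_0:E\to\mathbb R$ continuous and convex and $K$ nonempty, closed and convex. The set $K$ need not have interior points.

Under (17), $\partial f(x)\ne\emptyset$ for each $x\in\Omega\cap\operatorname{dom}f$. Indeed, for some $\lambda$ we have $f(y)\ge f(x)-\lambda\|y-x\|$ for $y$ near $x$, hence for all $y$ by convexity, and the Hahn-Banach theorem applies.

**Proposition 4.1.** *Let $f\in\Gamma(E)$ satisfy (2) and (17). Then*

$$\sup\{\operatorname{cond}(f_p):m(p)\in\Omega\}=1/\mu(f,\Omega).$$

**Proof.** Suppose the supremum is less than $k<+\infty$. Every $x\in\Omega\cap\operatorname{dom}f$ equals $m(p)$ for $p\in\partial f(x)$. By (14) applied to $f_p$, we get $f''(x,u)\ge1/k$ for all admissible $(x,u)$. Thus $\mu(f,\Omega)\ge1/k$.

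Conversely let $\mu(f,\Omega)\ge a>0$, and let the open ball of center $x=m(p)$ and radius $2\rho$ lie in $\Omega$. By (11) and convexity,

$$f_p(y)-f_p(x)\ge\tfrac{a\rho}2\|y-x\|\qquad\text{if }\|y-x\|\ge\rho.$$

On the other hand $f_p(m(q))-f_p(x)\le\langle q-p,m(q)-x\rangle$. So $m(q)$ lies in the ball when $\|q-p\|<a\rho/2$, and (12) gives $\operatorname{cond}(f_p)\le1/a$. □

A *$C^{1,1}$ bump function* is a nonzero element of $C^{1,1}(E)$ with bounded support. Such functions exist on spaces isomorphic to a Hilbert space and on $L^q$, $2\le q<\infty$; see [5, Chapter V]. Suppose $E$ has one. By translation, dilation and composition with a smooth real function we obtain, for each closed ball of positive radius, a *cutoff* $\chi\in C^{1,1}(E)$. It satisfies $0\le\chi\le1$, equals $1$ near the center, and vanishes outside the ball.

**Lemma 4.2.** *Let $E$ have a $C^{1,1}$ bump function. Let $B$ be a closed ball of positive radius with center $z$, let $\|u^*\|=1$, and let $0\le b<a$. Then there is $h\in C^{1,1}(E)$ which vanishes outside $B$, has $L(h)\le a$, and equals $\frac b2\langle u^*,x-z\rangle^2$ for $x$ near $z$.*

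**Proof.** Define

$$\varphi(t)=\begin{cases}t^2/2,&|t|\le1,\\ 1-(2-|t|)^2/2,&1\le|t|\le2,\\ 1,&|t|\ge2,\end{cases}\qquad\varphi_\delta(t)=\delta^2\varphi(t/\delta).$$

Then $|\varphi_\delta|\le\delta^2$, $|\varphi_\delta'|\le\delta$, and $\varphi_\delta'$ is $1$-Lipschitz. With a cutoff $\chi$ for $B$, put

$$h(x)=b\,\chi(x)\,\varphi_\delta(\langle u^*,x-z\rangle).$$

The product rule gives

$$L(h)\le b\big(1+2\delta\sup\|D\chi\|+\delta^2L(\chi)\big),$$

which is at most $a$ for small $\delta>0$. □

We come to our main theorem. Sums of localized rank-one perturbations were used by Ioffe [12] and by Gfrerer and Kruger [10] to destroy metric regularity. The perturbations below are potentials placed in nested balls, and each removes no more curvature than its predecessors have left.

**Theorem 4.3.** *Let $E$ have a $C^{1,1}$ bump function, and let $f\in\Gamma(E)$ and $\Omega$ satisfy (17). Then*

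$$\operatorname{dist}(f,IC(\Omega))=\mu(f,\Omega). \tag{18}$$

*If (2) holds, this number equals $1/\sup\{\operatorname{cond}(f_p):m(p)\in\Omega\}$. If (17) holds with $\Omega=E$, then, whether or not (2) holds,*

$$\operatorname{dist}(f,IC)=1/\operatorname{Cond}(f).$$

**Proof.** The second assertion follows from (18) and Proposition 4.1. The third follows from (18), (16), Proposition 3.2 and $IC(E)\subset IC$. So we only have to prove (18).

If $g\in\Gamma(E)$ and $\operatorname{dist}(f,g)<\mu(f,\Omega)$, then $\mu(g,\Omega)>0$ by (10). Applying (11) on a ball shows that no minimizer of $g$ in $\Omega$ is degenerate. Hence $\operatorname{dist}(f,IC(\Omega))\ge\mu(f,\Omega)$.

For the reverse inequality we may assume $\mu(f,\Omega)<+\infty$. Fix $\varepsilon\in(0,1)$ and put $\eta_n=2^{-n}\varepsilon$.

*Step 1: the induction.* Start with $g_0=f$ and $\Omega_1=\Omega$. Suppose we have $g_{n-1}\in\Gamma(E)$, with the same domain as $f$, and an open set $\Omega_n$ such that

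$$a_n=\mu(g_{n-1},\Omega_n)<+\infty.$$

Choose an admissible pair $(x_n,u_n)$ with

$$x_n\in\Omega_n,\qquad g_{n-1}''(x_n,u_n)<a_n+\eta_n/2, \tag{19}$$

and choose $u_n^*$ with $\|u_n^*\|=\langle u_n^*,u_n\rangle=1$.

If $a_n=0$, put $h_n=0$ and $b_n=0$. Otherwise pick $b_n\in[0,a_n)$ with $b_n>a_n-\eta_n/2$. Then let $h_n$ be given by Lemma 4.2 for $u_n^*$, $b_n$, $a_n$ and a closed ball centered at $x_n$ and contained in $\Omega_n$. In both cases $L(h_n)\le a_n$. Put $g_n=g_{n-1}-h_n$.

For admissible $(x,u)$ with $x\in\Omega_n$ we have $g_n''(x,u)\ge a_n-L(h_n)\ge0$. Near any point outside $\Omega_n$ we have $g_n=g_{n-1}$. Hence $g_n\in\Gamma(E)$ by Lemma 2.1. Furthermore

$$g_n''(x_n,u_n)=g_{n-1}''(x_n,u_n)-b_n<\eta_n.$$

So there is $\tau_n\in(0,\eta_n)$ with

$$x_n\pm\tau_nu_n\in\operatorname{dom}f,\qquad\Delta g_n(x_n,\tau_nu_n)<\eta_n\tau_n^2. \tag{20}$$

Let $\Omega_{n+1}$ be an open ball of center $x_n$ and radius at most $\eta_n\tau_n^2$. We take it so small that its closure lies in $\Omega_n$ and $f$ is Lipschitz on $\Omega_{n+1}\cap\operatorname{dom}f$. Then $a_{n+1}\le g_n''(x_n,u_n)<\eta_n$, so the induction continues, and

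$$\sum_{k\ge1}L(h_k)\le a_1+\varepsilon,\qquad\sum_{k>n}L(h_k)\le2\eta_n. \tag{21}$$

*Step 2: the limit.* The balls are nested and their radii tend to $0$. So $x_n$ converges to a point $\bar x$ which lies in every $\Omega_n$, and

$$\|x_n-\bar x\|\le\eta_n\tau_n^2. \tag{22}$$

The sequence $f(x_n)$ is bounded, since $f$ is Lipschitz on $\Omega_2\cap\operatorname{dom}f$. By lower semicontinuity, $\bar x\in\operatorname{dom}f$.

We have $h_n(x_n)=0$ and $Dh_n(x_n)=0$. By (21), the series $h=\sum h_n$ and the series of its derivatives converge uniformly on bounded sets. Thus $h\in C^{1,1}(E)$ and $L(h)\le a_1+\varepsilon$. The function $f-h$ is convex, being the pointwise limit of the $g_n$.

Take $q\in\partial f(\bar x)$ and put

$$g=f-h-\langle q-Dh(\bar x),\cdot\rangle.$$

Then $g\in\Gamma(E)$ and $\operatorname{dist}(f,g)\le a_1+\varepsilon$. Also

$$g(x)-g(\bar x)\ge-\tfrac12L(h)\|x-\bar x\|^2,\qquad x\in E.$$

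All directional derivatives of the convex function $g$ at $\bar x$ are therefore nonnegative, so $\bar x$ is a global minimizer of $g$.

*Step 3: degeneracy.* By (20) and (21), $\Delta g(x_n,\tau_nu_n)\le3\eta_n\tau_n^2$. Let $\lambda$ be a Lipschitz constant of $g$ on $\Omega_2\cap\operatorname{dom}f$, and let $z_n=x_n+\tau_nu_n$. Using $g(x_n-\tau_nu_n)\ge g(\bar x)$ and (22), we obtain

$$0\le g(z_n)-g(\bar x)\le\Delta g(x_n,\tau_nu_n)+2\big(g(x_n)-g(\bar x)\big)\le(3+2\lambda)\eta_n\tau_n^2.$$

By (22) again, $\tau_n/2\le\|z_n-\bar x\|\le2\tau_n$. Thus $\bar x$ is degenerate and $g\in IC(\Omega)$. Since $a_1=\mu(f,\Omega)$ and $\varepsilon$ is arbitrary, (18) follows. □

For $C^2$ functions the minimizer can be held fixed, and the pointwise number (3) gives the exact distance. As in [16], no assumption on the space is needed.

**Corollary 4.4.** *Let $E$ be any Banach space. Let $f\in\Gamma(E)$ be well-conditioned, and finite and of class $C^2$ near its minimizer $\bar x$. Then*

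$$\operatorname{dist}\big(f,IC(\{\bar x\})\big)=1/\operatorname{cond}(f).$$

**Proof.** For $g$ of class $C^2$ near $\bar x$ put $\alpha(g)=\inf_{\|u\|=1}\langle D^2g(\bar x)u,u\rangle$. As an open ball $B$ centered at $\bar x$ shrinks, $\mu(g,B)$ increases to $\alpha(g)$.

By (14), $\alpha(f)\ge1/\operatorname{cond}(f)>0$, and Proposition 4.1 gives $\operatorname{cond}(f)\le1/\alpha(f)$. So $\alpha(f)=1/\operatorname{cond}(f)$. The form $D^2f(\bar x)$ defines an equivalent Hilbert norm, so $E$ has a $C^{1,1}$ bump function. Applying (18) on shrinking balls, we get $\operatorname{dist}(f,IC(\{\bar x\}))\ge\alpha(f)$.

For the converse we run the preceding construction with $x_n=\bar x$ for all $n$. Inductively, $g_{n-1}$ is $C^2$ near $\bar x$, because $h_1,\dots,h_{n-1}$ are quadratic there. At the start of the $n$-th stage, shrink $\Omega_n$ to a ball centered at $\bar x$ for which $\alpha(g_{n-1})<\mu(g_{n-1},\Omega_n)+\eta_n/2$. Then (19) can be met with $x_n=\bar x$. The estimate $a_{n+1}\le g_n''(\bar x,u_n)<\eta_n$ is unaffected by the shrinking, and $a_1\le\alpha(f)$. We obtain $g\in IC(\{\bar x\})$ with $\operatorname{dist}(f,g)\le\alpha(f)+\varepsilon$. □

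**Example 4.5.** For $C^{1,1}$ functions the number (3) controls neither distance, even on $\mathbb R$. Let $r>1$ and let $S\subset\mathbb R$ be a measurable set with right and left density $1/r$ at $0$. Define $f\in C^{1,1}(\mathbb R)$ by $f(0)=f'(0)=0$ and $f''=1+r^2\mathbf 1_S$ almost everywhere. Then $f'(x)/x\to1+r$ as $x\to0$, so $1/\operatorname{cond}(f)=1+r$.

By (18), $\operatorname{dist}(f,IC(\Omega))=1$ for every open $\Omega\ni0$. On the other hand, a convex $g$ with $\operatorname{dist}(f,g)=d<1+r^2$ satisfies $g''\ge(1+r^2-d)\mathbf 1_S$ almost everywhere. So $0$ is not a degenerate minimizer of $g$, and $\operatorname{dist}(f,IC(\{0\}))\ge1+r^2$.

## 5. Converse Results

In this section $E=\mathbb Ru\oplus Y$, where $\|u\|=1$ and $Y$ is a closed hyperplane. Both converse theorems rest on one construction.

**Lemma 5.1.** *Let $N\in\Gamma(Y)$ satisfy $N\ge0=N(0)$ and $\mu(N)\ge2$. Assume that*

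$$\psi(y)\le\sup\{\psi(z):T\le N(z)<+\infty\}\quad\text{for all }\psi\in C^{1,1}(Y),\ y\in\operatorname{dom}N,\ T>0. \tag{23}$$

*Then for every $R\ge1$ there is $f\in\Gamma(E)$ with*

$$1\le\operatorname{Cond}(f)\le2,\qquad\operatorname{dist}(f,IC)\ge R.$$

*If $N$ is finite and continuous, so is $f$.*

**Proof.** By (11), $N(y)\ge\|y\|^2$. By (23), $N$ is unbounded on its domain.

*Step 1: the function.* Put $M=5R^2$, $\beta(s)=s^2/2+Rs^4$ and

$$F(s,t)=\beta(s)+(M+1)e^t-e^{-t}\cos s,\qquad s\in\mathbb R,\ t\ge0.$$

Then $F_t\ge Me^t$, $F_{tt}\ge Me^t$ and $|F_{st}|\le e^{-t}$. The Hessian form of $F$ in the direction $(\sigma,d)$ is at least $(F_{ss}-F_{st}^2/F_{tt})\sigma^2\ge P(s,t)\sigma^2$, where

$$P(s,t)=\beta''(s)+e^{-t}(\cos s-\tfrac15).$$

For $|s|\le1$ we have $\cos s-\frac15\ge\frac14$. For $|s|\ge1$ we have $P\ge12R-\frac15\ge R+1$. Therefore

$$P(s,t)\ge\min\{\beta''(s),R\}+\tfrac14e^{-t}\ge1. \tag{24}$$

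So $F$ is convex, and it increases to $+\infty$ in $t$. Define $f(su+y)=F(s,N(y))$, with value $+\infty$ when $N(y)=+\infty$. Then $f\in\Gamma(E)$, and $f$ is finite and continuous if $N$ is.

Let $x=su+y$ and $v=\sigma u+w$, with $x\pm v\in\operatorname{dom}f$. Write $t=N(y)$ and $N(y\pm w)=\bar t\pm d$. Then $\bar t\ge t+\|w\|^2$, and

$$\begin{aligned}\Delta f(x,v)&=\Delta F\big((s,\bar t),(\sigma,d)\big)+2\big(F(s,\bar t)-F(s,t)\big)\\&\ge\sigma^2\int_{-1}^1(1-|\theta|)P(s+\theta\sigma,\bar t+\theta d)\,d\theta+2Me^t\|w\|^2.\end{aligned} \tag{25}$$

In particular $\Delta f(x,v)\ge\sigma^2+\|w\|^2\ge\|v\|^2/2$, so $\mu(f)\ge1/2$. For $y\in\operatorname{dom}N$ we have $f''(y,u)=1+e^{-N(y)}$, so $\mu(f)\le1$. By Proposition 3.2, $1\le\operatorname{Cond}(f)\le2$.

*Step 2: convexity restricts the perturbation.* Let $g=f-h$ be convex, with $L(h)\le R$. It remains to show that $g$ is well-conditioned.

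Fix $s,\sigma$ and put $\psi(z)=\Delta h(su+z,\sigma u)$ for $z\in Y$. Then $\psi\in C^{1,1}(Y)$. For $z\in\operatorname{dom}N$, convexity of $g$ gives

$$\psi(z)\le\Delta f(su+z,\sigma u)\le\Delta\beta(s,\sigma)+4e^{-N(z)}.$$

Letting $T\to+\infty$ in (23), we get $\psi(y)\le\Delta\beta(s,\sigma)$ for all $y\in\operatorname{dom}N$. Also $\psi(y)\le R\sigma^2$.

The derivative of $v\mapsto\Delta h(x,v)$ has norm at most $2R\|v\|$. Integrating it from $\sigma u$ to $\sigma u+w$ gives, for $x=su+y\in\operatorname{dom}f$,

$$\Delta h(x,\sigma u+w)\le\min\{\Delta\beta(s,\sigma),R\sigma^2\}+2R|\sigma|\|w\|+R\|w\|^2. \tag{26}$$

Now let $(x,v)$ be admissible, with $v=\sigma u+w$ and $t=N(y)$. Apply (25) and (26) to $\tau v$, divide by $\tau^2$ and let $\tau\downarrow0$. Since $N$ is continuous on segments of its domain, $\bar t\to t$ and $d\to0$. By (24),

$$g''(x,v)\ge\tfrac14e^{-t}\sigma^2-2R|\sigma|\|w\|+(10R^2e^t-R)\|w\|^2.$$

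We have $2R|\sigma|\|w\|\le\frac18e^{-t}\sigma^2+8R^2e^t\|w\|^2$ and $\sigma^2+\|w\|^2\ge\frac12$. It follows that

$$g''(x,v)\ge\tfrac18e^{-t}\sigma^2+\|w\|^2\ge\tfrac1{16}e^{-N(y)}. \tag{27}$$

*Step 3: $g$ is well-conditioned.* The set $K_T=\{su+y:N(y)\le T\}$ is closed and convex. By (27) and Proposition 3.2, $\operatorname{Cond}(g+\iota_{K_T})\le16e^T$.

We have $f(x)\ge Rs^4+Me^{N(y)}$ and $\|x\|^2\le2s^2+2N(y)$, while $h$ grows at most quadratically. Hence $g_p(su+y)\to+\infty$ as $N(y)\to+\infty$, uniformly for $s\in\mathbb R$ and for $p$ in any fixed ball of $E^*$. For $T$ large and all $p$ in that ball, $g_p>g_p(0)$ outside $K_T$. So $g_p$ and $(g+\iota_{K_T})_p$ have the same minimizers. Thus $g$ satisfies (2) and $\operatorname{cond}(g)<+\infty$. □

The next proof ends with Kwapień's theorem [13]: a Banach space of type 2 and cotype 2 is isomorphic to a Hilbert space. Its use in connection with smoothness and strong convexity is classical, see [5, Chapter V] and, for a related recent characterization, [3]. The new point is that the distance theorem forces a bump function to exist.

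**Theorem 5.2.** *Suppose that there is a continuous strongly convex function $f_0:E\to\mathbb R$. Then the following are equivalent:*

(a) *$E$ is isomorphic to a Hilbert space;*

(b) *$\operatorname{dist}(f,IC)=1/\operatorname{Cond}(f)$ for every continuous convex $f:E\to\mathbb R$;*

(c) *there is a constant $C$ such that $\operatorname{dist}(f,IC)\le C/\operatorname{Cond}(f)$ for every continuous convex $f:E\to\mathbb R$.*

**Proof.** Continuous convex functions are locally Lipschitz, so (a) implies (b) by Theorem 4.3. Clearly (b) implies (c).

Assume (c). We may suppose $Y\ne\{0\}$. With $q\in\partial f_0(0)$ put

$$N(y)=\frac2{\mu(f_0)}\big(f_0(y)-f_0(0)-\langle q,y\rangle\big),\qquad y\in Y.$$

Then $N$ is continuous, $N\ge0=N(0)$ and $\mu(N)\ge2$. By (c) and Lemma 5.1, (23) fails. So there are $\psi\in C^{1,1}(Y)$, $y_0\in Y$, $T>0$ and $c\in\mathbb R$ such that $\psi(y_0)>c\ge\psi(z)$ whenever $N(z)\ge T$.

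Take a smooth real function $\theta$ which vanishes on $(-\infty,c]$ and equals $1$ on $[\psi(y_0),+\infty)$. Then $\theta\circ\psi$ is nonzero and vanishes where $\|z\|^2\ge T$. Its derivative is Lipschitz on bounded sets, hence on $Y$. Thus $Y$ has a $C^{1,1}$ bump function.

We recall how type 2 and cotype 2 follow. Let $y_1,\dots,y_n\in Y$ be not all zero, let $\epsilon_i$ be independent symmetric signs, and put $S_j=\sum_{i\le j}\epsilon_iy_i$.

*Type 2.* Let $\chi$ be a cutoff for the unit ball of $Y$ and let $\rho^2=\frac12\mathbb E\|S_n\|^2$. Kahane's inequality [14, Chapter 4] bounds $\mathbb E\|S_n\|^4$ by a universal multiple of $(\mathbb E\|S_n\|^2)^2$. By the Paley-Zygmund inequality, $\mathbb P(\|S_n\|>\rho)\ge c_0$ for a universal $c_0>0$. Averaging over one sign at a time, we get

$$1-c_0\ge\mathbb E\chi(S_n/\rho)\ge1-\frac{L(\chi)}{2\rho^2}\sum\|y_i\|^2.$$

Hence $\mathbb E\|S_n\|^2\le c_0^{-1}L(\chi)\sum\|y_i\|^2$.

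*Cotype 2.* Fix $r>0$ such that $N(y)\le1$ for $\|y\|\le2r$. By scaling, assume $\mathbb E\|S_n\|^2=r^2/2$. Then $\|y_i\|\le r$ for all $i$, by Jensen's inequality. Let $\nu$ be the first $j$ with $\|S_j\|>r$, and let $\nu=n$ if there is none. Then $\|S_\nu\|\le2r$, and Doob's maximal inequality gives $\mathbb P(\nu\ge i)\ge\frac12$ for $i\le n$. The event $\{\nu\ge i\}$ depends only on $\epsilon_1,\dots,\epsilon_{i-1}$. Since $\mu(N)\ge2$,

$$1\ge\mathbb EN(S_\nu)\ge\sum\mathbb P(\nu\ge i)\|y_i\|^2\ge\tfrac12\sum\|y_i\|^2.$$

Hence $\sum\|y_i\|^2\le4r^{-2}\,\mathbb E\|S_n\|^2$.

By Kwapień's theorem $Y$, and therefore $E$, is isomorphic to a Hilbert space. □

By Proposition 3.2, the hypothesis of Theorem 5.2 says only that some continuous convex function on $E$ has finite $\operatorname{Cond}$. It holds in $L^q(0,1)$ for $1<q<2$, where the squared norm is strongly convex [2]. In these spaces (1) therefore fails by arbitrarily large factors, although Theorem 3.3 holds.

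Finally, the Lipschitz assumption in Theorem 4.3 cannot be omitted, even in a Hilbert space.

**Theorem 5.3.** *Formula (1) holds for every $f\in\Gamma(E)$ if and only if $E$ is finite-dimensional. If $E$ is infinite-dimensional, then for every $R\ge1$ there is $f\in\Gamma(E)$ with $1\le\operatorname{Cond}(f)\le2$ and $\operatorname{dist}(f,IC)\ge R$.*

**Proof.** Let $\dim E<\infty$ and $f\in\Gamma(E)$. Let $\Omega$ be the complement of the relative boundary of $\operatorname{dom}f$. Then $\Omega\cap\operatorname{dom}f$ is the relative interior of $\operatorname{dom}f$, so (17) holds.

Contracting a segment of $\operatorname{dom}f$ towards a relative interior point moves it into $\Omega$. Since $f$ is continuous on segments of its domain, (9) passes to the limit, and so $\mu(f,\Omega)=\mu(f)$. By (16), (18) and Proposition 3.2,

$$1/\operatorname{Cond}(f)\le\operatorname{dist}(f,IC)\le\operatorname{dist}(f,IC(\Omega))=1/\operatorname{Cond}(f).$$

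Now let $\dim E=\infty$, and choose linearly independent unit vectors $y_n\in Y$. The operator

$$U:\ell^2\to Y,\qquad U\xi=\sum_{n\ge1}2^{-n}\xi_ny_n,$$

is compact, has infinite rank, and satisfies $\|U\|\le1$. Let $H=(\ker U)^\perp$. Put $N(U\xi)=\|\xi\|^2$ for $\xi\in H$, and $N=+\infty$ outside the range of $U$.

The function $N$ is convex with compact sublevel sets, so $N\in\Gamma(Y)$. Moreover $\Delta N(y,w)=2N(w)\ge2\|w\|^2$. As $U$ is compact and $H$ is infinite-dimensional, there are $\xi^j\in H$ with $\|\xi^j\|\to\infty$ and $U\xi^j\to0$. For $y\in\operatorname{dom}N$, the points $y+U\xi^j$ lie in $\operatorname{dom}N$ and tend to $y$, while $N(y+U\xi^j)\to+\infty$. So (23) holds by continuity of $\psi$, and Lemma 5.1 completes the proof. □

## References

[1] F. J. Aragón Artacho, M. H. Geoffroy: Metric subregularity of the convex subdifferential in Banach spaces, arXiv:1303.3654.

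[2] K. Ball, E. A. Carlen, E. H. Lieb: Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* 115 (1994) 463–482.

[3] N. Borchard, G. Wachsmuth: Characterization of Hilbertizable spaces via convex functions, arXiv:2506.04686.

[4] R. Cibulka, A. L. Dontchev, A. Y. Kruger: Strong metric subregularity of mappings in variational analysis and optimization, *J. Math. Anal. Appl.* 457 (2018) 1247–1282.

[5] R. Deville, G. Godefroy, V. Zizler: *Smoothness and Renormings in Banach Spaces*, Longman (1993).

[6] A. L. Dontchev, A. Eberhard, R. T. Rockafellar: Radius theorems for monotone mappings, *Set-Valued Var. Anal.* 27 (2019) 605–621.

[7] A. L. Dontchev, A. S. Lewis, R. T. Rockafellar: The radius of metric regularity, *Trans. Amer. Math. Soc.* 355 (2003) 493–517.

[8] A. L. Dontchev, R. T. Rockafellar: Regularity and conditioning of solution mappings in variational analysis, *Set-Valued Anal.* 12 (2004) 79–109.

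[9] C. Eckart, G. Young: The approximation of one matrix by another of lower rank, *Psychometrika* 1 (1936) 211–218.

[10] H. Gfrerer, A. Y. Kruger: The radius of metric regularity revisited, arXiv:2210.13790.

[11] H. Gfrerer, A. Y. Kruger: Radius theorems for subregularity in infinite dimensions, arXiv:2206.10347.

[12] A. D. Ioffe: On robustness of the regularity property of maps, *Control Cybernet.* 32 (2003) 543–554.

[13] S. Kwapień: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, *Studia Math.* 44 (1972) 583–595.

[14] M. Ledoux, M. Talagrand: *Probability in Banach Spaces*, Springer (1991).

[15] C. Zălinescu: *Convex Analysis in General Vector Spaces*, World Scientific (2002).

[16] T. Zolezzi: On the distance theorem in quadratic optimization, *J. Convex Anal.* 9 (2002) 693–700.

[17] T. Zolezzi: Condition number theorems in optimization, *SIAM J. Optim.* 14 (2003) 507–516.

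[18] T. Zolezzi: A condition number theorem in convex programming, *Math. Programming* 149 (2015) 195–207.
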